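# Rate-Optimal Decentralized Gradient Descent by Unequal Consensus Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-consensus decentralized gradient descent (mcDGD) spreads a budget of consensus rounds over its gradient updates. Ren, Michelusi and Larsson showed that equal allocation minimizes their error bound, which is tied to short stepsizes. We ask what a constant average number of rounds per update can achieve when stepsizes and allocation are designed together. For convex quadratic objectives, including heterogeneous least squares, it achieves the optimal centralized rate. On any network with spectral gap $1-\nu$, we construct a schedule with $T$ gradient updates, $\mathcal O(T/(1-\nu))$ rounds and error $\mathcal O(T^{-2})$. It uses no momentum, gradient tracking or dual variables, and it avoids the logarithmic overhead of earlier accelerated multi-consensus methods. Conversely, if the weight matrix has an eigenvalue in $(0,1)$, equal allocation needs $\Omega(T\log T)$ rounds for this rate, for every choice of stepsizes bounded below by a positive constant.

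**Index Terms**—Decentralized optimization, least squares, consensus allocation, Chebyshev stepsizes

## I. Introduction

Many estimation and learning tasks require a network of agents to minimize the average of their private objectives. In decentralized gradient descent (DGD) [2], each agent stores a single vector, averages it with its neighbors, and moves it along a local gradient. These gradients disagree even at the solution. Every update therefore creates a new consensus error, which takes communication to remove.

Ren, Michelusi and Larsson [1] studied how to divide $K$ consensus rounds among $T$ updates. An update that receives $k_t$ rounds is given the stepsize $\kappa(1-\nu^{k_t})$, with $\kappa$ small. Their error bound does not depend on the order of the $k_t$, and it is smallest when they are equal up to rounding. We keep their cost model, leave the stepsizes free, and ask: *how fast can mcDGD converge if $K/T$ must stay bounded?* We answer this for convex quadratics, the class used in their experiments.

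Earlier multi-consensus methods obtain fast exact convergence by letting $K/T$ grow. NEAR-DGD$^+$ [3] increases the number of rounds with the iteration index. D-NC [4] adds Nesterov momentum and attains error $\mathcal O(T^{-2})$ on smooth convex problems with $\mathcal O(T\log T/(1-\nu))$ rounds. APM-C [5] improves this to $\mathcal O(T\log T/\sqrt{1-\nu})$. To our knowledge, the logarithm has been removed only by methods that carry a dual or tracking variable [6], [7].

We instead use long stepsizes. Chebyshev stepsizes accelerate centralized gradient descent on quadratics [8]. Stable orderings were found by Lebedev and Finogenov [9], and a bit-reversal ordering appears in [10]. Agarwal, Goel and Zhang [11] bounded the amplification of errors by a power of the condition number. Used directly, such bounds again call for logarithmically many rounds at every update. Scheduling the accuracy of a gradient oracle under a cost model is studied in [12].

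The intuition for our construction is that $T$ Chebyshev stepsizes add up to order $T^2$, although most are of order one. The short steps carry only a fraction of order $1/T$ of the total, so they can tolerate coarse consensus. The difficulty is to keep the long steps from amplifying the errors of the short ones.

**Contributions:** We provide 1) an explicit schedule with the optimal rate $T^{-2}$ and bounded $K/T$; 2) for a $\mu$-strongly convex global objective, a transient that halves every $\mathcal O(\sqrt{L/\mu})$ updates, with a floor that decays exponentially in $K/T$; and 3) a lower bound showing that equal allocation loses a logarithmic factor and that the order of the allocation matters. The rate in 1) cannot extend to all smooth convex objectives, where predetermined nonnegative stepsizes do not attain $T^{-2}$ even for one agent [13].

## II. Multi-consensus DGD

### A. System Model

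There are $N$ agents with objectives $f_n:\mathbb R^M\to\mathbb R$, and they seek to minimize $F=\frac1N\sum_n f_n$. We stack their variables in $\mathbf x$ and their local gradients in $\nabla f(\mathbf x)$. One consensus round applies the weight matrix $W$ across the agents.

### B. Multi-consensus DGD

The iteration of [1] is
$$\mathbf x_{t+1}=W^{k_t}\mathbf x_t-\eta_t\nabla f(\mathbf x_t).\tag{1}$$
An iteration with zero stepsize evaluates no gradient, and we call a run of such iterations a *pause*. Indexing only the gradient updates, we can write any run of (1) from $\mathbf x_{\rm in}$ as
$$\mathbf x_0=W^{p_0}\mathbf x_{\rm in},\qquad \mathbf x_{t+1}=W^{p_{t+1}}\big(W^{k_t}\mathbf x_t-\eta_t\nabla f(\mathbf x_t)\big),\quad 0\le t<T.\tag{2}$$
A *schedule* is a predetermined choice of $\eta_t\ge0$ and integers $k_t,p_t\ge0$. It uses $K=\sum_t k_t+\sum_t p_t$ rounds and costs $Tc_{\rm comp}+Kc_{\rm comm}$. The schedules analyzed in [1] have $p_t\equiv0$, and NEAR-DGD has $k_t\equiv0$. Our construction has $k_t\equiv1$, so it is also a run of standard DGD with $K$ iterations.

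### C. Notation and assumptions

**Assumption 1.** $W=W^\top$, $W\mathbf 1=\mathbf 1$, and $\nu:=\|W-\mathbf 1\mathbf 1^\top/N\|_2<1$.

**Assumption 2.** Each $f_n$ is quadratic with Hessian $0\preceq H_n\preceq LI$, and $F$ has a minimizer $x^\star$.

Write $H=\frac1N\sum_nH_n$. The initial error and the heterogeneity are
$$\Delta=\|\mathbf x_{\rm in}-x^\star\mathbf 1\|/\sqrt N,\qquad G=\|\nabla f(x^\star\mathbf 1)\|/\sqrt N.$$
Our schedule does not need to know either one. We take $L=1$ unless $L$ is displayed. In general, the stepsizes below are divided by $L$, which amounts to replacing $f_n$ by $f_n/L$.

## III. Convergence Analysis of mcDGD

Let $\bar x_t$ be the network average, $e_t=\bar x_t-x^\star$ and $\boldsymbol\delta_t=\mathbf x_t-\bar x_t\mathbf 1$. We track
$$y_t=H^{1/2}e_t,\qquad E_t=\|y_t\|,\qquad D_t=\|\boldsymbol\delta_t\|/\sqrt N.$$
Then $F(\bar x_t)-F(x^\star)=E_t^2/2$. The agents' own iterates $x_{n,t}$ satisfy
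$$\mathcal E_t:=\frac1N\sum_nF(x_{n,t})-F(x^\star)\le\tfrac12(E_t^2+D_t^2).\tag{3}$$

**Lemma 1 (Error dynamics).** *For every schedule there are vectors $z_t$ such that*
$$y_{t+1}=(I-\eta_tH)y_t+Hz_t,\qquad\|z_t\|\le\eta_tD_t,\tag{4}$$
$$D_{t+1}\le\nu^{p_{t+1}}\big[D_t+\eta_t(D_t+E_t+G)\big].\tag{5}$$

*Proof.* We have $\nabla f_n(x_{n,t})=\nabla f_n(x^\star)+H_ne_t+H_n\delta_{n,t}$. Since $H_n^2\preceq H_n$, every vector $u$ satisfies
$$\frac1N\sum_n\|H_nu\|^2\le\|H^{1/2}u\|^2.$$
Taking $u=e_t$ shows that $\|\nabla f(\mathbf x_t)\|/\sqrt N\le G+E_t+D_t$. Subtracting the network average in (2) now gives (5).

Averaging (2) gives $e_{t+1}=(I-\eta_tH)e_t-\eta_tg$, where $g=\frac1N\sum_nH_n\delta_{n,t}$. By Cauchy–Schwarz, $|u^\top g|\le\|H^{1/2}u\|D_t$ for all $u$. Hence $g$ is orthogonal to $\ker H$, so $g=H^{1/2}g'$ for some $g'$ in the range of $H$. Choosing $u$ with $H^{1/2}u=g'$ yields $\|g'\|\le D_t$. Set $z_t=-\eta_tg'$. ∎

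The factor $H$ in front of $z_t$ comes from local convexity. It shows that consensus errors have little effect in directions of low curvature.

We now choose the stepsizes. Let $v(a)$ be the exponent of 2 in the integer $a\ge1$, and let $J(a,b)=\max_{a\le i\le b}v(i)$. If $a=\sum_ia_i2^i$ in binary, put
$$\phi(a)=\sum_ia_i2^{-i-1},\qquad\gamma_a=\frac1{\sin^2(\pi\phi(a))}.$$
The sequence $\gamma_a$ begins $1,\,2,\,2,\,6.83,\,1.17,\,1.17,\,6.83$.

The *polynomial* of a list of stepsizes is the product of the factors $1-\eta h$. All polynomial bounds below are for $h\in[0,1]$. Define
$$\Gamma_{a,b}(h)=\prod_{i=a}^{b-1}(1-\gamma_ih),\qquad m_j=\max\{1,4^jh\}\quad(j\in\mathbb Z).$$
The next lemma is a pointwise counterpart of the estimates in [9], [11], and it uses their dyadic splitting.

**Lemma 2 (Partial products).** *For $1\le a\le b$,*
$$1\le\gamma_a\le4^{v(a)+v(a+1)},\qquad|\Gamma_{a,b}|\le\frac{m_{J(a,b)}^2}{m_{v(a)}m_{v(b)}},\qquad|\Gamma_{1,b}|\le\frac1{m_{v(b)}}.$$

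*Proof.* Let $i=v(a)+v(a+1)$. The lowest $i$ binary digits of $a$ are equal and the next one differs. Thus $\phi(a)$ is at distance at least $2^{-i-1}$ from $\{0,1\}$, and $\sin(\pi\phi(a))\ge2^{-i}$. This proves the first bound.

Since $\phi(2a)=\phi(a)/2$ and $\phi(2a+1)=(\phi(a)+1)/2$, both the sum and the product of $\gamma_{2a}$ and $\gamma_{2a+1}$ equal $4\gamma_a$. Therefore
$$(1-\gamma_{2a}h)(1-\gamma_{2a+1}h)=1-\gamma_a\,4h(1-h).$$
Put $\psi_0=h$ and $\psi_{j+1}=4\psi_j(1-\psi_j)$, so that $0\le\psi_j\le\min\{1,4^jh\}$. Iterating the identity gives $\Gamma_{a2^j,(a+1)2^j}=1-\gamma_a\psi_j$. At the two endpoints of this dyadic interval, $v$ takes the values $j$ and $j'=j+v(a)+v(a+1)$, in some order. By the first bound,
$$|\Gamma_{a2^j,(a+1)2^j}|\le\max\big\{1,\min\{4^{j'-j},4^{j'}h\}\big\}=m_{j'}/m_j.\tag{6}$$

Let $c\in[a,b]$ satisfy $v(c)=J:=J(a,b)$. Move from $a$ to $c$ by jumps $i\mapsto i+2^{v(i)}$, and from $b$ to $c$ by jumps $i\mapsto i-2^{v(i)}$. No jump passes $c$, because $2^{v(i)}$ divides $c$. Each jump crosses a dyadic interval and increases $v$. Hence (6) telescopes to
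$$|\Gamma_{a,c}|\le m_J/m_{v(a)},\qquad|\Gamma_{c,b}|\le m_J/m_{v(b)},$$
which proves the second bound.

If $a=1$, then $c=2^J$ and $\Gamma_{1,c}=\prod_{j<J}(1-\psi_j)\in[0,1]$. Also $4^Jh\,\Gamma_{1,c}=\psi_J\le1$. So $\Gamma_{1,c}\le1/m_J$, and the third bound follows. ∎

A segment of the sequence can still amplify errors by up to $m_J^2$. We compensate by inserting shorter copies of the sequence into itself.

- A *sweep* of order $d$ is the list $(\gamma_1,\dots,\gamma_{2^d-1})$, empty if $d=0$. Its polynomial $\Phi_d=\Gamma_{1,2^d}$ satisfies $|\Phi_d|\le1/m_d$.
- *Block* $a\ge2$ is the step $\gamma_{a-1}$ followed by three sweeps of order $d(a)=\lceil7v(a)/8\rceil$. Its *weight* is $\omega_a=4^{v(a-1)+v(a)}\ge4$.
- *Stage* $j$ consists of blocks $2,3,\dots,2^j$.
- The *stepsizes of order $\ell\ge1$* are stages $\ell,\ell-1,\dots,1$, in that order.

The polynomial of blocks $a+1,\dots,b$ is
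$$A_{a,b}=\Gamma_{a,b}\prod_{i=a+1}^b\Phi_{d(i)}^3.$$

**Lemma 3 (Error propagation).**

1. *Block $a$ has at most $\omega_a$ steps, each in $[1,\omega_a]$. The polynomial of an initial segment of the block has modulus at most $\omega_a$. That of a segment omitting the first step has modulus at most $\omega_a^2$.*
2. *$|A_{1,b}|\le1/m_{v(b)}\le1$, and $|A_{a,2^j}|\le m_j$ for $a\le2^j$.*
3. *For every $b\ge2$,* $\ \sum_{a=2}^b\omega_a^{-1}\max_h h|A_{a,b}(h)|\le8$.

*Proof.* 1) Let $d=d(a)\le v(a)$. The block has $3\cdot2^d-2\le4^d\le\omega_a$ steps. By Lemma 2, the first is at most $\omega_a$ and the others are at most $4^d$. The first step contributes a factor of modulus at most $\omega_a$, and every initial segment of a sweep contributes at most 1. A segment omitting the first step consists of a segment of one sweep, followed by initial segments of later sweeps. It therefore contributes at most $m_d^2\le\omega_a^2$.

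2) This follows from Lemma 2 and $|\Phi_d|\le1$.

3) The term $a=b$ equals $1/\omega_b\le1/4$. For $a<b$, let $J=J(a+1,b)$. If $a$ is odd, then $J(a,b)=J$. If $a$ is even, then $|1-\gamma_ah|\le\gamma_a\le\omega_a$. In both cases Lemma 2 gives $|\Gamma_{a,b}|\le\omega_am_J^2$.

One of the blocks $a+1,\dots,b$ contains three sweeps of order $d=\lceil7J/8\rceil$. Using $m_J\le4^{J-d}m_d$ and $h\le4^{-d}m_d$, we obtain
$$\omega_a^{-1}h|A_{a,b}|\le h\,m_J^2/m_d^3\le4^{2J-3d}\le2^{-5J/4}.$$
The interval $[a+1,b]$ contains exactly one multiple of $2^J$. For fixed $b$ and $J$, this leaves at most $2^J$ choices of $a$. The sum is thus at most $\frac14+\sum_{J\ge0}2^{-J/4}<8$. ∎

The bound in part 3 does not depend on the length of the stage. This allows the consensus accuracy to be set by the block weights instead of the horizon.

Let update $t$ lie in stage $j_t$ and in a block of weight $w_t$. Set $w_{-1}=w_T=1$ and $j_T=0$. For a parameter $\theta\in(0,1]$, we require
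$$\nu^{p_t}\le\frac{\theta_{j_t}}{2w_{t-1}^2w_t^5}\quad(0\le t\le T),\qquad\text{where }\ \theta_j:=\frac{\theta\,4^{j-\ell}}{16}.\tag{7}$$

**Proposition 1 (Upper bound on the error).** *Under Assumptions 1 and 2, the stepsizes of order $\ell$ with pauses satisfying (7) give*
$$E_T+D_T\le4\cdot2^{-\ell}(\Delta+\theta G).\tag{8}$$
*For general $L$, it follows that $\mathcal E_T\le8L\,4^{-\ell}(\Delta+\theta G/L)^2$.*

*Proof.* Let $Z=\Delta+G$. We show by induction that
$$D_t\le\theta_{j_t}Z/w_t^5,\qquad0\le t\le T.\tag{9}$$
For $t=0$ this follows from $D_0\le\nu^{p_0}\Delta$. Also $E_0\le\|e_0\|\le\Delta$.

Suppose (9) holds through index $t<T$, and consider the updates made so far. If block $a$ of stage $j$ is entered with error $y$, then (4) shows that the error after an initial segment with polynomial $P$ is $P(H)y+H\zeta$. By part 1 of Lemma 3, $\zeta$ is a sum of at most $\omega_a$ terms, each of norm at most $\omega_a^2\cdot\omega_a\cdot\theta_jZ/\omega_a^5$. Hence
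$$\|\zeta\|\le\theta_jZ/\omega_a.\tag{10}$$

Write $\zeta_{j,a}$ for this vector at the end of the block. If stage $j$ is entered with error $y$, the error after its block $b$ is
$$A_{1,b}(H)y+\sum_{a=2}^bA_{a,b}(H)H\zeta_{j,a}.\tag{11}$$
By (10) and parts 2 and 3 of Lemma 3, its norm is at most $\|y\|+8\theta_jZ$.

Since $\sum_{j\le\ell}8\theta_j\le2/3$, the block containing update $t$ is entered with error norm at most $\Delta+\frac23Z$. Consequently,
$$E_t\le w_t\big(\Delta+\tfrac23Z\big)+\tfrac1{16}Z,\qquad D_t\le\tfrac1{16}Z.$$
As $1\le\eta_t\le w_t$, the bracket in (5) is at most
$$w_t(2D_t+E_t+G)\le\big(1+\tfrac23+\tfrac3{16}\big)w_t^2Z\le2w_t^2Z.$$
Now (5) and (7) give (9) at $t+1$, completing the induction.

Applying (11) to all stages gives
$$y_T=\prod_{j=1}^{\ell}A_{1,2^j}(H)\,H^{1/2}e_0+\sum_{j=1}^{\ell}\sum_{a=2}^{2^j}\Big[\prod_{i=1}^{j-1}A_{1,2^i}(H)\Big]A_{a,2^j}(H)H\zeta_{j,a}.$$
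The first term has norm at most $2^{-\ell}\Delta$, because $\sqrt h/m_\ell\le2^{-\ell}$. By part 2 of Lemma 3 and $m_0=m_{-1}=1$, the matrix multiplying $\zeta_{j,a}$ has norm at most
$$\max_h\frac{h\,m_j}{m_{j-1}m_{j-2}}\le4^{3-j}.$$
By (10) and $\omega_a\ge4$, the double sum has norm at most
$$\sum_{j=1}^{\ell}2^j\,4^{3-j}\,\frac{\theta_jZ}4=\theta Z4^{-\ell}\sum_{j=1}^{\ell}2^j\le2\theta Z2^{-\ell}.$$
Finally, $D_T\le\theta Z2^{-\ell}$ by (9). Thus $E_T+D_T\le2^{-\ell}(\Delta+3\theta Z)$, which implies (8). The last claim follows from (3). ∎

## IV. Optimizing the Number of Consensus Rounds

Condition (7) demands long pauses around heavy blocks and in the last stages. Both account for few updates, so the average pause stays bounded.

**Proposition 2 (Optimal rate with a bounded average allocation).** *Take the stepsizes of order $\ell$, $k_t\equiv1$, and the shortest pauses satisfying (7). Then $T=\Theta(2^\ell)$ and, with absolute constants,*
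$$\mathcal E_T=\mathcal O\!\left(\frac{L(\Delta+\theta G/L)^2}{T^2}\right),\qquad\frac KT=\mathcal O\!\left(\frac{\ln(2/\theta)}{1-\nu}\right),\qquad\max_tp_t=\mathcal O\!\left(\frac{\ln(T/\theta)}{1-\nu}\right).$$

*Proof.* Block $a$ has weight $4^J$ only if $2^J$ divides $a$ or $a-1$. Stage $j$ therefore has at most $2^{j-J+1}$ such blocks, each with at most $6\cdot2^{7J/8}$ steps. Both the number of updates in this stage and the sum of $\ln w_t$ over them are at most
$$12\cdot2^j\sum_{J\ge1}2^{-J/8}J\ln4=\mathcal O(2^j).$$
Together with $T\ge2^\ell-1$, this gives $T=\Theta(2^\ell)$. The error bound then follows from Proposition 1.

Since $\nu\le e^{-(1-\nu)}$,
$$p_t\le1+\frac{\ln(32/\theta)+(\ell-j_t)\ln4+2\ln w_{t-1}+5\ln w_t}{1-\nu}.$$
Summing over $t$ and using $\sum_{j\le\ell}2^j(\ell-j)=\mathcal O(2^\ell)$ bounds $K$. The inequality $w_t\le4^\ell$ bounds the longest pause. ∎

Given a budget $R$ that covers order one, take $\theta=1$ and the largest affordable $\ell$. The error is then
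$$\mathcal O\!\left(\frac{L(\Delta+G/L)^2}{R^2}\Big(c_{\rm comp}+\frac{c_{\rm comm}}{1-\nu}\Big)^2\right).$$

**Corollary 1 (Strongly convex global objective).** *Suppose also that $H\succeq\mu I$ with $\mu>0$. Let $\ell$ be the least integer with $2^\ell\ge8\sqrt{L/\mu}$. After $s$ repetitions of the schedule,*
$$\|\mathbf x-x^\star\mathbf 1\|/\sqrt N\le2^{-s}\Delta+\theta G/L.$$

*Proof.* With $L=1$, the distance after one repetition is at most $E_T/\sqrt\mu+D_T$. By (8), this is at most $(\Delta+\theta G)/2$. Iterate. ∎

Each halving takes $\mathcal O(\sqrt{L/\mu})$ updates. In Proposition 1 of [1], the floor is at least $\kappa GL/\mu$ and the transient factor per update is at least $1-\kappa\mu$. For the same floor $\theta G/L$, that bound needs $\Omega(L^2/(\theta\mu^2))$ updates per halving, although it also covers non-quadratic objectives.

**Remark 1.** The proof of Proposition 1 needs only that a pause preserves the average and contracts the consensus error by the factor in (7). For $\nu>0$, we may therefore replace $W^p$ by Chebyshev gossip $\mathsf T_p(W/\nu)/\mathsf T_p(1/\nu)$ [14], whose factor is at most $2e^{-p\sqrt{1-\nu}}$. For fixed $\Delta$ and $G/L$, accuracy $\epsilon$ then takes $\mathcal O(\sqrt{L/\epsilon})$ updates and $\mathcal O(\sqrt{L/(\epsilon(1-\nu))})$ rounds. On quadratics, this removes the logarithm in [5] and matches the orders of the optimal primal–dual method of [6].

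We turn to lower bounds for arbitrary schedules. Suppose $W\mathbf u=\lambda\mathbf u$ with $0<\lambda<1$ and $\max_n|u_n|=1$, and set $\beta=\|\mathbf u\|^2/N$. For $s<t$, the rounds strictly between updates $s$ and $t$ scale this eigenvector by
$$\rho_{s,t}=\lambda^{\,p_{s+1}+\dots+p_t+k_{s+1}+\dots+k_{t-1}}.$$
Define
$$S=\sum_t\eta_t,\qquad q=\sum_{s<t}\eta_s\rho_{s,t}\eta_t,\qquad r=\min_t\lambda^{k_t}.$$
Let $\sigma$ be the supremum of $E_T$ over all instances with $L=1$, $\Delta\le1$, $G\le1$ and a common starting point. The worst-case value of $\mathcal E_T$ is at least $\sigma^2/2$.

**Lemma 4 (Lower bounds on the error).** *Every schedule satisfies*
$$\sigma\ge\frac1{2T+1},\qquad\sigma^2\ge\frac1{8\max\{S,1\}},\qquad\sigma\ge\frac{\beta}{28T^2}\min\{q,\,r^{1/4}q^{3/4}\}.\tag{12}$$

The first two bounds are classical, and the first shows that the rate in Proposition 2 is optimal. The third penalizes steps that have too little consensus between them.

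*Proof.* We use Bernstein's inequality: if a trigonometric polynomial of degree at most $n$ has modulus at most $\sigma$, its $i$th derivative has modulus at most $n^i\sigma$.

Take $f_n(x)=hx^2/2$ for all $n$, starting from 1. Then $\sqrt h|P(h)|\le\sigma$, where $P(h)=\prod_t(1-\eta_th)$. The function $\sin\vartheta\,P(\sin^2\vartheta)$ has degree at most $2T+1$ and derivative 1 at zero, which gives the first bound. At $h=1/(2\max\{S,1\})$ we have $P(h)\ge1-Sh\ge1/2$, which gives the second.

For the third, fix $0<\tau\le1/3$. For $|\alpha|\le1/2$, start from zero with
$$f_n(x)=\frac12x^\top\begin{bmatrix}\alpha^2&\alpha\sqrt\tau\,u_n\\ \alpha\sqrt\tau\,u_n&\tau\end{bmatrix}x-u_nx^{(2)},\qquad x=(x^{(1)},x^{(2)})\in\mathbb R^2.$$
These Hessians are positive semidefinite with trace below 1. Since $\mathbf 1^\top\mathbf u=0$, we have $H=\operatorname{diag}(\alpha^2,\tau)$, $x^\star=0$ and $G=\sqrt\beta\le1$. The first coordinate $Y(\alpha)$ of $\bar x_T$ is a polynomial of degree at most $2T-2$, and $|\alpha Y(\alpha)|\le\sigma$. Substituting $\alpha=\frac12\sin\vartheta$ and differentiating twice at zero gives
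$$|Y'(0)|\le8T^2\sigma.\tag{13}$$

At $\alpha=0$, the first coordinates of $\mathbf x_t$ vanish. The second coordinates form the vector $a_t\mathbf u$, where, by (2),
$$a_t=\sum_{s<t}\rho_{s,t}\eta_s(1-\tau a_s).$$
Averaging the first coordinate of (2) and differentiating at $\alpha=0$ gives $Y'(0)=-\beta\sqrt\tau\sum_t\eta_ta_t$. Expanding the recursion for $a_t$ yields
$$\sum_t\eta_ta_t=\sum_{i\ge2}(-\tau)^{i-2}q_i,\qquad q_i:=\sum_{t_1<\dots<t_i}\eta_{t_1}\rho_{t_1,t_2}\eta_{t_2}\cdots\rho_{t_{i-1},t_i}\eta_{t_i}.$$
Here $q_2=q$. Dropping one factor $\rho\le1$ and the corresponding order constraint shows that $q_{i+2}\le q_iq$.

To bound $q_3$, put $U_t=\sum_{s<t}\eta_s\rho_{s,t}$ and $V_t=\sum_{s>t}\rho_{t,s}\eta_s$. The identity $\rho_{s,t}\lambda^{k_t}\rho_{t,s'}=\rho_{s,s'}$ gives $U_tV_t\le q/r$. Also $\sum_t\eta_tU_t=\sum_t\eta_tV_t=q$. By Cauchy–Schwarz,
$$q_3=\sum_t\eta_tU_tV_t\le\sqrt{q/r}\,\sum_t\eta_t\sqrt{U_tV_t}\le q\sqrt{q/r}.$$

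Thus $q_i\le qB^{i-2}$ for all $i\ge2$, where $B=\max\{1,\sqrt{q/r}\}$. Choosing $\tau=1/(3B)$ gives
$$\sum_t\eta_ta_t\ge q\Big(1-\sum_{i\ge1}3^{-i}\Big)=\frac q2.$$
Now (13) yields $\beta q/\sqrt B\le16\sqrt3\,T^2\sigma$, which implies the third bound. ∎

**Proposition 3 (Suboptimality of equal allocation).** *Let $0<c\le1$ and $T\ge2/c^2$. If $\eta_t\ge c$ and $k_t,p_t\le k$ for all $t<T$, then*
$$\sigma^2\ge\Big(\frac{\beta c^{3/4}\lambda^k}{224}\Big)^{4/5}\,T^{-8/5}.$$
*For fixed $W$ and $c$, error $\mathcal O(T^{-2})$ therefore requires*
$$k\ge\frac{\ln T}{2\ln(1/\lambda)}-\mathcal O(1).$$

*Proof.* We have $r\ge\lambda^k$ and $\rho_{t,t+1}\ge\lambda^k$. Keeping only consecutive pairs in $q$ and using $\eta_t\eta_{t+1}\ge c(\eta_t+\eta_{t+1})/2$ gives $q\ge\lambda^kcS/2$. Also $cS/2\ge c^2T/2\ge1$, so $S\ge1$. The third and second bounds in (12) now give
$$\sigma\ge\frac{\beta\lambda^k}{28T^2}\Big(\frac{cS}2\Big)^{3/4}\ge\frac{\beta\lambda^kc^{3/4}}{224\,T^2\sigma^{3/2}}.$$
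Rearranging proves the claim. ∎

Equal allocation thus needs $K=\Omega(T\log T)$ for the rate that Proposition 2 attains with $K=\mathcal O(T)$. Our stepsizes are all at least 1, so the logarithmic length of our longest pause is also necessary. The hypothesis $\eta_t\ge c$ cannot be dropped, because updates with negligible stepsizes act as pauses.

**Remark 2.** Unlike the bound in [1], the error here depends strongly on the order of the allocation. Fix $W$ and $\theta$, and let $\ell\ge2$. In stage $\ell$, block $a=2^{\ell-1}$ ends with the step $\gamma_{2^{d(a)}-1}\ge4^{d(a)}/\pi^2$. The next step is $\gamma_a\ge4^\ell/\pi^2$.

Permute the pauses of Proposition 2 uniformly at random. By Markov's inequality, with probability at least $1/2$ the pause between these two steps is at most twice the average, and hence $\mathcal O(1)$. On this event $q=\Omega(T^{15/4})$, and (12) with $r=\lambda$ gives $\sigma=\Omega(T^{13/16})$. The worst-case error then grows with the budget.

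## V. Numerical Example

We list the schedule for $\ell=2$ and $\theta=1$ on the slowed-down complete graph $W=\frac12(I+\mathbf 1\mathbf 1^\top/N)$. Here $\nu=1/2$, and (7) gives
$$p_t=5+2(\ell-j_t)+2\log_2w_{t-1}+5\log_2w_t.$$

| Stage | Block | Weight | Stepsizes | Pauses before the steps |
|---|---|---|---|---|
| 2 | 2 | 4 | 1, 1, 1, 1 | 15, 19, 19, 19 |
| 2 | 3 | 4 | 2 | 19 |
| 2 | 4 | 16 | 2, then (1, 2, 2) three times | 29, then 33 nine times |
| 1 | 2 | 4 | 1, 1, 1, 1 | 25, 21, 21, 21 |

The final pause has 13 rounds. Every schedule of higher order begins with the stepsizes and pauses of the first three rows. The constants are large and have not been tuned, so our comparisons concern orders of growth. We report no simulations.

## VI. Conclusion and Future Work

On convex quadratics, a bounded average number of consensus rounds per update is enough for mcDGD to reach the optimal rate $T^{-2}$, with one stored vector per agent. The rounds must be placed unevenly and in step with the long stepsizes, since equal allocation needs a logarithmic factor more communication. We have not determined whether the exponent $8/5$ in Proposition 3 is sharp, or whether the factor $1/(1-\nu)$ is necessary when only powers of $W$ are allowed. Reducing the constants enough for practical budgets also remains open.
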